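# Square-Root Regret Fails From Dimension Five in Online Task Scheduling With Variable Workers and Many Tasks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the crowdsourcing model of Li and Cai, each worker draws a random $m$-dimensional service vector in every slot, and each task earns a concave utility of the work it actually receives. For $N$ tasks and $T$ slots, they state a regret bound of order $N\sqrt T$, up to logarithms. We ask how far the factor $N$ can be lowered, for fixed $m\ge2$, Lipschitz utilities and service vectors with bounded density. We settle two cases. In the first, one worker of capacity one serves tasks that are all present throughout. In the second, the number of workers and their capacity are arbitrary constants, and each task stays for one slot. In both cases, up to logarithms, $N$ can be replaced by $N^\gamma$ with $\gamma=\max\{m-4,0\}/(4m-4)$, and for $m\ge5$ by no smaller power. In the first case we find the minimax regret for all $N,T\ge2$ up to logarithms. For $m\ge5$ it rises to $T^{1-2/m}$. In the second case the lower bound also holds for the sum of regret and capacity violation.

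**INDEX TERMS** Multi-armed bandit, crowdsourcing, concave utility, regret lower bound, Radon transform.

## I. INTRODUCTION

A crowdsourcing platform has to assign tasks while it is still learning what its workers can do. A translator, for instance, has several skills, and each of them fluctuates during the day. Li and Cai [1] model this by a random service vector $w$. Serving a task with feature vector $v$ produces $\langle w,v\rangle$ units of work, and the task pays a concave function of its total work. For $M$ workers and $N$ tasks that share one time window, their Theorem 4 states a regret bound of $\tilde O(NMm\sqrt T)$.

Features are meant to let experience with one task carry over to others, so one may hope to remove the factor $N$. For one worker of capacity one and linear utilities, this is known to be possible up to a logarithm [4]. Concave utilities bring three difficulties. (1) The value of a nearly finished task depends on the whole distribution of $\langle w,v\rangle$. (2) An assignment reveals only one projection of $w$, so the scheduler faces a tomography problem. (3) The value of a task changes as it is served.

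We show that the outcome depends on the dimension. The contributions below assume fixed $m\ge2$, Lipschitz utilities and bounded service densities, and they ignore logarithmic factors.

- For one worker of capacity one and a common window, we determine the minimax regret (Theorems 1 and 2). It is $\sqrt T$ for $m\le4$ and is given by Table 1 for $m\ge5$. The instances that force more than $\sqrt T$ have a known mean service vector, so better estimation of service rates cannot help.
- For one-slot windows and any fixed number of workers and capacity, we achieve regret $N^\gamma\sqrt T$ with no capacity violation (Theorem 4), where
$$\gamma=\frac{\max\{m-4,0\}}{4m-4}.$$
- In the same setting with $m\ge5$, $O(T)$ tasks suffice to force regret plus violation of order $T^{1/2+\gamma}$ (Theorem 3). Hence $\gamma$ is optimal there too.

**TABLE 1.** Minimax regret up to logarithms (one worker of capacity one, common window, $m\ge5$).

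| Number of tasks | Regret | Regret for $m=5$ |
|---|---|---|
| $2\le N\le T^{(2m-2)/(3m-6)}$ | $\sqrt T$ | $T^{1/2}$ |
| $T^{(2m-2)/(3m-6)}\le N\le T$ | $N^{1/2+\gamma}$ | $N^{9/16}$ |
| $T\le N\le T^{2-2/m}$ | $N^\gamma\sqrt T$ | $N^{1/16}T^{1/2}$ |
| $N\ge T^{2-2/m}$ | $T^{1-2/m}$ | $T^{3/5}$ |

*Organization:* Section II reviews earlier work and Section III sets up the model. Section IV treats the common window and Section V treats one-slot windows. Section VI concludes. The lemmas are proved in the Appendix.

## II. RELATED WORK

Agrawal and Devanur [3] study bandits whose objective is a concave function of an average outcome vector. Xu *et al.* [2] apply such methods to machines of varying speed, and Li and Cai [1] add task features. In this approach each task is a coordinate of the outcome vector, and the regret bounds grow polynomially with their number. We know of no earlier lower bound for the model of [1] whose exponent in $T$ exceeds $1/2$ in the two cases studied here.

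Several works let the parameter vector be random. Ezer, Peled-Cohen and Mansour [4] give nearly tight bounds for linear rewards, with logarithmic dependence on the number of actions. Saux and Maillard [5] treat risk criteria that are linear in the features. Lykouris *et al.* [6] obtain $\sqrt T$ regret for pricing when the random vector has finite support. In these models the relevant unknown is finite-dimensional, which is not the case here.

Recovering a distribution from its projections is a classical statistical problem [7], [8]. Our lower bounds use the familiar principle that high frequencies can be nearly invisible from given directions [9].

Our algorithms also borrow known tools. These are local polynomial models inside cells [10], ridge confidence bounds [11], a variance-sensitive refinement in the spirit of [12], and the pairing argument for decreasing rewards [13]. The new steps are to estimate each frequency band separately and to ignore high frequencies in directions that contain few tasks.

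## III. PROBLEM FORMULATION AND SYSTEM MODEL

### A. PROBLEM FORMULATION

Let $m\ge2$ and $\Omega=\{w\in[0,1]^m:\|w\|_2\le1\}$. There are $M$ workers, $T\ge2$ slots and at most $N$ tasks, where $N\ge2$. The service vectors $w_i^t\in\Omega$ are independent, and those of worker $i$ have an unknown density $\rho_i\le B$. The scheduler knows $N$, $T$ and $B$.

Task $j$ has a window $[a_j,d_j]$, a feature $v_j\in\Omega$, and a nondecreasing, concave, 1-Lipschitz utility $f_j$ with $f_j(0)=0$. These are fixed in advance and revealed at $a_j$. In each slot the scheduler chooses $x_j^i(t)\in\{0,1\}$ for the tasks present. It then observes $\langle w_i^t,v_j\rangle$ for each assigned pair. The objective is

$$\sum_j f_j(X_j),\qquad X_j=\sum_{t=a_j}^{d_j}\sum_{i=1}^M x_j^i(t)\langle w_i^t,v_j\rangle .$$

A schedule is *feasible* if $\sum_jx_j^i(t)\le C$ for all $i,t$, where $C$ is a positive integer. Discarding zero features and absorbing $\|v_j\|$ into $f_j$, we assume that features are unit vectors.

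### B. PERFORMANCE METRICS

$\mathrm{Reg}(T)$ is the expected objective of the best fixed feasible schedule minus that of the scheduler. The capacity violation is

$$\mathrm{Fit}(T)=\sum_{i,t}\Big(\sum_jx_j^i(t)-C\Big).$$

Our upper bounds also hold against feasible adaptive schedulers that know the densities.

In [1], the scheduler is evaluated with a rescaled utility of the form $Lf_j(X/L)$. We use the same utility for the scheduler and the benchmark. Our class of utilities is closed under this rescaling, so either normalization is covered.

The symbols $\lesssim$, $\asymp$ and $O$ hide constants depending only on $m,B,M,C$, and "large" means larger than such a constant. The symbol $\tilde O$ also hides $(\ln NT)^{O(m)}$. Throughout,

$$n=\min\{N,T\},\qquad \kappa=\min\{N^{1/(2m-2)},T^{1/m}\},\qquad \mathcal R=\sqrt T+\sqrt n\,\kappa^{(m-4)/2}.$$

## IV. ONLINE SCHEDULING FOR THE COMMON WINDOW CASE

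In this section $M=C=1$ and every window is $[1,T]$.

### A. CONSTRUCT HARD SERVICE DISTRIBUTIONS

Let $r=1/(100\sqrt m)$ and $w_0=(50r,\dots,50r)$. Let $\mathbb B\subset\Omega$ be the ball of radius $3r$ about $w_0$, and put $B_0=1/\mathrm{vol}(\mathbb B)$.

Fix a smooth $\chi:\mathbb R^m\to[0,1]$ that equals 1 within distance $3r/2$ of $w_0$ and vanishes beyond distance $2r$. Put $q=2m$. Fix a smooth $\eta$ supported in $[-1,1]$ whose derivative $H=\eta^{(q)}$ has $H(0)=1$.

For a large frequency $k$, choose $D=\lfloor c_1k^{m-1}\rfloor$ unit vectors $\theta_1,\dots,\theta_D$ with all coordinates at least $1/(2\sqrt m)$ and mutual distances at least $\Lambda/k$. Here $\Lambda$ is a large constant, and $c_1\le1/8$ is small enough for such a packing to exist.

Independently for each $c$, draw $b_c$ uniformly from $\langle w_0,\theta_c\rangle+[-r,r]$ and draw a hidden bit $\xi_c\sim\mathrm{Bernoulli}(p)$, where $p\le1/2$. Define

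$$U_c(w)=\chi(w)H\big(k(\langle w,\theta_c\rangle-b_c)\big),\qquad u_c=-k^{-2}\nabla^2U_c,$$

$$F=A\sum_{c=1}^D(\xi_c-p)u_c,\qquad A=\frac{c_2}{\ln k}\sqrt{\frac{k^m}{n}},$$

where $\nabla^2$ is the Laplacian and $c_2$ is a small constant. The service density is $B_0(\mathbf 1_{\mathbb B}+F)$ if $\|F\|_\infty\le1/2$, and $B_0\mathbf 1_{\mathbb B}$ otherwise. By Lemma 1(a) below, it is always a probability density with mean $w_0$.

Put $z=47r$. A *type-$c$ task* has feature $\theta_c$ and utility $\lambda_c\min\{X,b_c\}$. The factor $\lambda_c$ is chosen so that one assignment has expected utility $z$ under the uniform law on $\mathbb B$. Since $z\le\min\{\langle w,\theta_c\rangle,b_c\}\le1$ on $\mathbb B$, we have $\lambda_c\in[z,1]$. The tasks do not depend on $\xi$.

### B. LOWER BOUND

**Theorem 1:** *Let $M=C=1$ and $B\ge2B_0$. For every feasible scheduler, possibly randomized, there is a common-window instance with at most $N$ tasks on which*

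$$\mathrm{Reg}(T)\gtrsim\mathcal R/\ln T .$$

For a unit vector $\theta\in\Omega$, let $R_\theta g(y)$ be the integral of $g$ over the hyperplane $\langle w,\theta\rangle=y$. Write $\delta_c(\theta)=1+k\|\theta-\theta_c\|$.

**Lemma 1:** *There is a constant $c_0>0$ such that the following hold.*

*(a) $|u_c|\lesssim1$ and $\|\nabla u_c\|\lesssim k$. The function $u_c$ vanishes unless $|\langle w,\theta_c\rangle-b_c|\le1/k$, and it is orthogonal to affine functions.*

*(b) $\int\min\{\langle w,\theta\rangle,y\}u_c(w)\,dw=k^{-2}R_\theta U_c(y)$. Moreover, $R_{\theta_c}U_c(b_c)\ge c_0$ and $|R_\theta U_c|\lesssim\delta_c(\theta)^{-q}$.*

*(c) $\int(R_\theta u_c)^2dy\lesssim k^{-1}\delta_c(\theta)^{1-2q}$.*

The proof is in Appendix A. Put $\varepsilon=zc_0B_0Ak^{-2}/8$ and $z'=z+2\varepsilon$.

**Lemma 2:** *Suppose that $k$ is large, $k^m\le n$ and $Dp\le nk^{1-m}$. For suitable $\Lambda$ and $c_2$, the event $\mathcal G=\{\|F\|_\infty\le1/4\}$ has probability at least $1-k^{-10m}$, and the following hold on $\mathcal G$.*

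*(a) The first assignment of a type-$c$ task has expected utility $z'+\Delta_c$, where $\Delta_c\ge\varepsilon$ if $\xi_c=1$ and $\Delta_c\le-\varepsilon$ otherwise. Each further assignment of that task adds at most $z'-\varepsilon$.*

*(b) Flipping $\xi_c$ changes the law of $\langle w,\theta\rangle$ by a Kullback–Leibler divergence of $O(A^2k^{-1}\delta_c(\theta)^{1-2q})$.*

*In addition, $\sum_c\delta_c(\theta_{c'})^{1-2q}\lesssim1$ for every $c'$.*

The proof is in Appendix B. A *default task* has a linear utility that makes each assignment worth $z'$ in expectation. Its slope is at most $z'/(50r)\le1$.

*Proof of Theorem 1:* **Step 1: the term $\sqrt T$.** Take two tasks with features $e_1,e_2$ and utility $f(X)=X$. Consider the two densities $B_0(1\pm T^{-1/2}(w_1-w_2))\mathbf 1_{\mathbb B}$. They have different optimal tasks, with a gap of order $T^{-1/2}$. Since $|w_1-w_2|\le1/20$ on $\mathbb B$, the divergence between their $T$-fold products is below $1/50$. Pinsker's inequality gives regret $\gtrsim\sqrt T$ under one of them.

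We may therefore assume that $\sqrt n\,\kappa^{(m-4)/2}/\sqrt T$ is large. Then $m\ge5$ and $k:=\kappa$ is large. With $N'=k^{2m-2}\le N$, we have

$$k^m\le n\le N',\qquad T\le nk^{m-4}\le k^{3m}.$$

**Step 2: the instance.** Let $p=n/(2N')$ and $s=\lfloor N'/(2D)\rfloor$. Create $s$ tasks of each type and one default task with feature $e_1$. There are at most $N$ tasks, and Lemma 2 applies.

Call a type-$c$ task *good* if $\xi_c=1$. The expected number of good tasks is $\bar n=Dps\in[n/8,n/4]$. Since $Dp\gtrsim k$, Chernoff's bound shows that there are at most $T$ good tasks, except with probability $e^{-\Omega(k)}$.

Let $n_c$ be the number of slots that the scheduler spends on type $c$. Averaging over the random instance as well, put

$$W=\mathbb E\sum_cn_c,\qquad Z=\mathbb E\sum_c\xi_c\min\{n_c,s\}\le\bar n.$$

The benchmark can serve each good task once and spend the remaining slots on the default task. By Lemma 2(a), the scheduler loses at least $\varepsilon$ for each good task that it misses. It also loses at least $\varepsilon$ for each non-default assignment that is not the first service of a good task. The two exceptional events contribute $O((N'+T)k^{-10m})$. Hence

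$$\mathbb E\,\mathrm{Reg}(T)\ge\varepsilon\big[(\bar n-Z)+(W-Z)\big]-O(k^{-7m}).\tag{1}$$

**Step 3: the bracket in (1) is at least $\bar n/4$.** Both of its terms are nonnegative, so assume $W-Z\le\bar n/4$. Then $W\le2\bar n$.

Let $\tau_c$ be the total variation distance between the laws of the transcript given $\xi_c=0$ and given $\xi_c=1$. Condition on $b$ and the other bits, and apply the chain rule, Lemma 2(b) and Pinsker's inequality. Then average, using $\Pr(\xi_c=0)\ge1/2$ and $\delta_c(e_1)\gtrsim k$. This gives

$$\tau_c^2\lesssim k^{-10m}+\frac{A^2}{k}\Big(\sum_{c'}\mathbb E[n_{c'}]\,\delta_c(\theta_{c'})^{1-2q}+Tk^{1-2q}\Big).$$

Summing over $c$,

$$\frac1D\sum_c\tau_c^2\lesssim\frac{A^2W}{kD}+k^{-m}\lesssim\frac1{\ln^2k}.$$

Thus $\sum_c\tau_c\le D/4$ for large $k$. Since $p\le1-p$,

$$Z\le p\sum_c\big(\mathbb E[n_c\mid\xi_c=0]+s\tau_c\big)\le\mathbb E\sum_c(1-\xi_c)n_c+\frac{\bar n}4\le W-Z+\frac{\bar n}4\le\frac{\bar n}2 .$$

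This proves the claim. By (1), some instance has regret $\gtrsim\varepsilon n\asymp\sqrt n\,k^{(m-4)/2}/\ln k$. □

*Remark:* In [1], service is described as uniformly distributed. Gutmann *et al.* [14] show that, for an integrable $g:\mathbb R^m\to[0,1]$ and finitely many directions, some indicator function has the same marginals in those directions. Applying this to $\rho/(2B_0)$ shows that Theorem 1, and likewise Theorem 3, also holds for uniform laws on unknown measurable sets.

### C. ESTIMATE THE WORKER'S SERVICE

Let $Y_\theta=\langle w,\theta\rangle$. It lies in $[0,1]$ and has density $O(1)$. We estimate $\mu(\theta)=\mathbb EY_\theta$ and $h(\theta,b)=\mathbb E\min\{Y_\theta,b\}$ for $b\in[0,1]$. The Fourier series of $|x|$ gives

$$h(\theta,b)=\frac{\mu(\theta)+b}2-\frac\pi4+\sum_{k=1,2,4,\dots}G_k(\theta,b),\tag{2}$$

where

$$G_k(\theta,b)=\mathbb E\,\psi_k(Y_\theta-b),\qquad\psi_k(x)=\frac2\pi\sum_{k\le l<2k,\ l\text{ odd}}\frac{\cos lx}{l^2}.$$

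At scale $k$, a cubic grid of side $1/(4k)$ cuts the unit vectors of $\Omega$ into $O(k^{m-1})$ *cells*. A cell is *active* if $k\le\kappa$, or if $k\le T$ and the cell contains the features of more than $N/\kappa^{m-1}$ of the tasks revealed so far. Thus $O(\min\{k,\kappa\}^{m-1})$ cells of scale $k$ are ever active.

In each cell $Q$ of scale $k\le T$, fix a point $\theta_Q$. Let $\phi(\theta)$ list the monomials of degree at most $\lceil\log_2T\rceil$ in the vector $2k(\theta-\theta_Q)\in[-\frac12,\frac12]^m$. It has dimension $d\lesssim\ln^mT$, and $1\le\|\phi\|\lesssim1$. From the past samples $(\theta_s,y_s)$ in $Q$, form

$$V=kI+\sum_s\phi(\theta_s)\phi(\theta_s)^\top,\qquad\hat G_k(\theta,b)=\phi(\theta)^\top V^{-1}\sum_s\phi(\theta_s)\psi_k(y_s-b).$$

From all past samples, form $V_0=I+\sum_s\theta_s\theta_s^\top$ and $\hat\mu(\theta)=\theta^\top V_0^{-1}\sum_s\theta_sy_s$. Define $\hat h$ by inserting these estimates in (2) and dropping the scales at which the cell of $\theta$ is inactive.

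Let $\Gamma$ be a large constant times $\ln^{m+1}T$. The confidence widths are

$$\omega_0(\theta)=\Gamma\|\theta\|_{V_0^{-1}},\qquad\omega_k(\theta)=\Gamma k^{-3/2}\|\phi(\theta)\|_{V^{-1}},\qquad\omega=\sum_{k\ge1}\omega_k,$$

with $\omega_k=0$ in inactive cells.

### D. DESIGN ONLINE ALGORITHM

Let $f_j'$ be the right derivative. For $x\ge0$ and $y\in[0,1]$,

$$f_j(x+y)-f_j(x)=f_j'(x+1)\,y+\int_{(0,1]}\min\{y,b\}\,\nu_{j,x}(db),\tag{3}$$

where $\nu_{j,x}((y,1])=f_j'(x+y)-f_j'(x+1)$. This measure has mass $|\nu_{j,x}|\le1-f_j'(x+1)$. A task that has received work $x$ gets the index

$$I_j=f_j'(x+1)\big(\hat\mu(v_j)+\omega_0(v_j)\big)+\int\big[\hat h(v_j,b)+\omega_0(v_j)+\omega(v_j)\big]^+\nu_{j,x}(db).\tag{4}$$

**Algorithm 1: Multiscale Index Scheduling (MIS)**

```
1: Mark the active cells;
2: for t = 1, ..., T do
3:     Compute every index by (4);
4:     Serve a task with the largest index;
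5:     Update its work and the estimators;
6: end for
```

### E. MIS ALGORITHM'S PERFORMANCE

**Theorem 2:** *For $M=C=1$ and a common window, MIS is feasible and has $\mathrm{Reg}(T)\le\tilde O(\mathcal R)$.*

Put $g_k(\theta)=\sup_b|G_k(\theta,b)|$. Let $\beta_j$ be the sum of $g_k(v_j)$ over the scales at which the cell of $v_j$ is inactive in slot $a_j$.

**Lemma 3:** *At each scale $k$, we have $g_k\lesssim k^{-2}\ln2k$ and $\sum_Q\sup_{\theta\in Q}g_k(\theta)^2\lesssim k^{-3}$.*

**Lemma 4:** *With probability at least $1-1/T$, for all slots, all tasks $j$ present and all $b\in[0,1]$,*

$$|\hat\mu(v_j)-\mu(v_j)|\le\omega_0(v_j),\qquad|\hat h(v_j,b)-h(v_j,b)|\le\omega_0(v_j)+\omega(v_j)+\beta_j .$$

**Lemma 5:** *Evaluate the widths in each slot at the task served. Then $\sum_t\omega_0^2=\tilde O(1)$ and $\sum_t\omega^2=\tilde O(1+\kappa^{m-4})$. Also, $\sum_{j\in J}\beta_j=\tilde O(\mathcal R)$ for every set $J$ of $O(n)$ tasks.*

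The proofs are in Appendices C, D and E.

*Proof of Theorem 2:* Let $\mathrm{gain}_j(x)=\mathbb Ef_j(x+Y_{v_j})-f_j(x)$. It is nonnegative and nonincreasing in $x$. On the event of Lemma 4, (3) and (4) give

$$\mathrm{gain}_j(x)-\beta_j\le I_j\le\mathrm{gain}_j(x)+2\omega_0+|\nu_{j,x}|(2\omega+\beta_j),\tag{5}$$

$$I_j\ge f_j'(x+1)\mu(v_j)\ge\mathrm{gain}_j(x')\quad\text{for all }x'\ge x+1.\tag{6}$$

Each slot reveals one projection of a fresh vector. We may therefore draw in advance $T$ independent copies of $Y_{v_j}$ for each task $j$, to be used in order. Let $S_{j,l}$ be the sum of the first $l-1$ copies, and give the pair $(j,l)$ the value $\mathrm{gain}_j(S_{j,l})$. The expected utility of any feasible scheduler is the expected total value of the pairs that it uses. It is thus at most the expected value of a set $\mathcal O$ of $T$ most valuable pairs.

Since $Y_{v_j}$ has bounded density, it exceeds a positive constant with probability at least $1/2$. Hence, for some $L\lesssim\ln NT$, with probability at least $1-1/T$ any $L$ consecutive copies for any task sum to at least 1. Assume this event too. For each $j$, a half-open interval of length 1 then contains at most $L$ of the $S_{j,l}$. Since $f_j'$ decreases by at most 1 in total,

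$$\sum_l|\nu_{j,S_{j,l}}|\le L.\tag{7}$$

Let $\mathcal A$ be the set of $T$ pairs used by MIS. Match $\mathcal O\setminus\mathcal A$ bijectively with $\mathcal A\setminus\mathcal O$. Suppose that $(j,l)$ is matched with the pair used in slot $t$, which belongs to task $j_t$. MIS never reaches $(j,l)$, so $S_{j,l}$ is at least the final work $X_j$. By (5), (6) and the choice of $j_t$,

$$\mathrm{gain}_j(S_{j,l})\le I_{j_t}+\beta_j\mathbf 1\{X_j\le S_{j,l}<X_j+1\},$$

where the index is taken in slot $t$. For each task, the indicator equals 1 at most $L$ times.

Let $\nu_t$ be the measure (3) of the task served in slot $t$. Each of $\mathcal O$ and $\mathcal A$ involves at most $n$ tasks. By (5) and (7), the value of $\mathcal O$ exceeds that of $\mathcal A$ by at most

$$2\sum_t\omega_0+2\sum_t|\nu_t|\,\omega+2L\max_{|J|\le n}\sum_{j\in J}\beta_j .$$

By (7), $\sum_t|\nu_t|^2\le\min\{T,LN\}\le Ln$. Cauchy–Schwarz and Lemma 5 now bound the display by $\tilde O(\mathcal R)$. The two failure events add $O(1)$. □

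Theorems 1 and 2 yield Table 1. We always have $\mathcal R\le2N^\gamma\sqrt T$, and the two sides have the same order at $N=T$. So $\gamma$ is the best possible exponent of $N$.

## V. ONLINE SCHEDULING FOR THE ONE-SLOT WINDOW CASE

Now $M$ and $C$ are arbitrary constants, and $a_j=d_j$ for every task.

### A. LOWER BOUND

**Theorem 3:** *Let $m\ge5$, $B\ge2B_0$ and $T$ be large. For every scheduler, feasible or not, there is an instance with $2MCT$ one-slot tasks on which*

$$\mathrm{Reg}(T)+\max\{\mathbb E\,\mathrm{Fit}(T),0\}\gtrsim T^{1/2+\gamma}/\ln T.$$

*Proof:* Use Section IV-A with $n=T$, $k=T^{1/(2m-2)}$ and $p=1/2$, so that Lemma 2 applies. Give all workers the same density. Let $c(t)$ cycle through $1,\dots,D$. In slot $t$, release $MC$ tasks of type $c(t)$ and $MC$ default tasks with the same feature $\theta_{c(t)}$.

Whatever it does, the scheduler observes at most the $M$ numbers $\langle w_i^t,\theta_{c(t)}\rangle$ in slot $t$. With $\tau_c$ as before, Lemma 2 gives

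$$\tau_c^2\lesssim k^{-10m}+MA^2k^{-1}\lceil T/D\rceil\lesssim1/\ln^2k.$$

Hence $\tau_c\le1/2$. Let $\bar x_t$ be the fraction of the type-$c(t)$ tasks served in slot $t$. Averaged over the instance, $\mathbb E|\xi_{c(t)}-\bar x_t|\ge(1-\tau_{c(t)})/2\ge1/4$.

Fix an instance in $\mathcal G$. In slot $t$ the benchmark earns at least $MC(z'+\max\{\Delta_{c(t)},0\})$. By Lemma 2(a), the scheduler earns in expectation at most $z'$ per assignment plus $MC\Delta_{c(t)}\bar x_t$. It makes $MCT+\mathrm{Fit}(T)$ assignments in total. Therefore

$$\mathrm{Reg}(T)+z'\,\mathbb E\,\mathrm{Fit}(T)\ge MC\varepsilon\sum_t\mathbb E|\xi_{c(t)}-\bar x_t|.$$

Outside $\mathcal G$ the regret is at least $-O(T)$. Since $0<z'\le1$, averaging gives a lower bound of order $\varepsilon T\asymp T^{1/2+\gamma}/\ln T$. □

### B. DESIGN ONLINE ALGORITHM

Each worker keeps its own copy of the estimators of Section IV-C. Observations from one worker in one slot are dependent. So for each scale $k$, the worker records only one observation per slot, one with the largest $\omega_k$. It does the same for $\hat\mu$ with $\omega_0$. These choices are made before the outcomes are seen, so Lemma 4 still holds. Lemma 5 holds for the sums over all assigned tasks, at the cost of a factor $C$.

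For each worker $i$ and current task $j$, choose a law $\hat P_{ij}$ on $[0,1]$ that minimizes

$$\sup_{b\in[0,1]}\big|\mathbb E_{Y\sim\hat P_{ij}}\min\{Y,b\}-\hat h_i(v_j,b)\big|.$$

A minimizer exists by weak compactness. For an assignment $x$, let $\hat{\mathcal U}(x)$ be its expected utility if the outputs were independent with laws $\hat P_{ij}$.

**Algorithm 2: Multiscale Assignment Scheduling (MAS)**

```
1: for t = 1, ..., T do
2:     Receive the new tasks and update the active cells;
3:     Fit the laws P̂_ij;
4:     Play a feasible x that maximizes Û(x) plus twice
       the sum of ω_0 + ω over the pairs in x;
5:     Record the selected observations;
6: end for
```

We make no claim about its running time.

### C. MAS ALGORITHM'S PERFORMANCE

**Theorem 4:** *For one-slot windows and any fixed $M$ and $C$, MAS is feasible and has $\mathrm{Reg}(T)\le\tilde O(N^\gamma\sqrt T)$.*

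*Proof:* Assume the event of Lemma 4 for all workers. Its failure costs $O(1)$. The true law is a candidate for $\hat P_{ij}$, so the two laws give values of $\mathbb E\min\{Y,b\}$ that differ by at most $2(\omega_0+\omega+\beta)$. By (3) and the identity $y=\min\{y,1\}$, the same bound holds for $\mathbb Ef_j(a+Y)$ with any $a\ge0$.

The workers serving a task are independent, so we can replace their laws one at a time. Hence $\hat{\mathcal U}(x)$ is within $2\sum_x(\omega_0+\omega+\beta)$ of the true expected utility, where $\sum_x$ runs over the assigned pairs.

Let $x$ be the choice of MAS and $x^*$ the best assignment in the same slot. The loss in that slot is at most

$$4\sum_x(\omega_0+\omega)+2\sum_x\beta+2\sum_{x^*}\beta .$$

Under either schedule, each worker serves at most $Cn$ tasks, once each. Lemma 5 and Cauchy–Schwarz bound the total loss by $\tilde O(\sqrt T(1+\kappa^{(m-4)/2}))$. Finally, $\kappa^{(m-4)/2}\le N^\gamma$. □

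## VI. CONCLUSION

For Lipschitz utilities and bounded service densities, we found the best power of $N$ in a regret bound of the form $\tilde O(N^\gamma\sqrt T)$, in two cases of the model of [1]. The number of tasks costs only logarithmic factors up to dimension four, and it costs a polynomial factor from dimension five on. We have not determined the rate for a common window with several workers or larger capacity, nor the dependence of the constants on $m,B,M,C$.

## APPENDIX

### A. PROOF OF LEMMA 1

With $H$ and its derivatives evaluated at $k(\langle w,\theta_c\rangle-b_c)$,

$$u_c=-\chi H''-2k^{-1}\langle\nabla\chi,\theta_c\rangle H'-k^{-2}(\nabla^2\chi)H .$$

This gives the bounds and the support in (a). The Laplacian of a compactly supported function is orthogonal to affine functions.

The distributional Laplacian of $\min\{\langle w,\theta\rangle,y\}$ is minus the surface measure of the hyperplane $\langle w,\theta\rangle=y$. This gives the identity in (b). Next, $R_{\theta_c}U_c(b_c)=R_{\theta_c}\chi(b_c)\ge c_0$, because that hyperplane passes within distance $r$ of $w_0$.

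Both $U_c$ and $u_c$ are sums of at most three terms $\tilde\chi(w)\eta^{(q+l)}(k(\langle w,\theta_c\rangle-b_c))$, where $l\le2$ and $\tilde\chi$ has bounded derivatives. The angle $\varphi$ between $\theta$ and $\theta_c$ is at most $\pi/2$. So there is a unit vector $e\perp\theta$ with $\langle e,\theta_c\rangle=\sin\varphi\asymp\|\theta-\theta_c\|$. If $\varphi>0$, integrating by parts $q$ times along $e$ bounds the hyperplane integral of each term by $O((k\sin\varphi)^{-q})$. That integral is always $O(1)$. Therefore

$$|R_\theta U_c|+|R_\theta u_c|\lesssim\delta_c(\theta)^{-q}.$$

On the support of $u_c$ we have $\|w\|\le1$, and so $|\langle w,\theta\rangle-b_c|\le\delta_c(\theta)/k$. Integrating $(R_\theta u_c)^2$ over this interval proves (c). □

### B. PROOF OF LEMMA 2

By volume comparison, $O(2^{im})$ directions lie within distance $2^{i+1}\Lambda/k$ of a given one. Summing over dyadic shells gives $\sum_{c\ne c'}\delta_c(\theta_{c'})^{-q}\lesssim\Lambda^{-q}$, which implies the last assertion. By Lemma 1(b), we can fix $\Lambda$ so that, for every $c$,

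$$\sum_{c'\ne c}|R_{\theta_c}U_{c'}(b_c)|\le zc_0/8.\tag{8}$$

Fix $w$. The variables $(\xi_c-p)u_c(w)$ are independent, centered and $O(1)$. Their variances are $O(p/k)$, since $b_c$ falls within $1/k$ of $\langle w,\theta_c\rangle$ with probability $O(1/k)$. Their sum is $O(k^m)$-Lipschitz in $w$. Apply Bernstein's inequality on a $k^{-m}$-net of $\mathbb B$. With probability at least $1-k^{-10m}$,

$$\|F\|_\infty\lesssim A\big(\sqrt{(Dp/k)\ln k}+\ln k\big)\lesssim c_2 .$$

Choose $c_2$ so that this bound and $A\|u_c\|_\infty$ are both at most $1/4$.

(a) By Lemma 1(b), the first assignment has expected utility

$$z+\lambda_cB_0Ak^{-2}\sum_{c'}(\xi_{c'}-p)R_{\theta_c}U_{c'}(b_c).$$

The term $c'=c$ contributes at least $4\varepsilon$ if $\xi_c=1$, and at most 0 otherwise. By (8), the other terms contribute at most $\varepsilon$ in absolute value. After one assignment, the work is at least $\langle w_0,\theta_c\rangle-3r\ge b_c-4r$. A further assignment therefore adds at most $4r\le z'-\varepsilon$.

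(b) After the flip we still have $\|F\|_\infty\le1/2$. The two projected densities differ by $\pm B_0AR_\theta u_c$, which vanishes unless $|y-\langle w_0,\theta\rangle|\le2r$. On that interval both densities are at least $\frac12B_0R_\theta\mathbf 1_{\mathbb B}\gtrsim1$. Bound the divergence by the chi-square divergence and apply Lemma 1(c). □

### C. PROOF OF LEMMA 3

Take norms over one period. Then

$$\|\psi_k\|_\infty\le1/k,\qquad\|\psi_k'\|_\infty\le1,\qquad\|\psi_k\|_2^2\lesssim k^{-3},\qquad\|\psi_k\|_1\lesssim k^{-2}\ln2k.\tag{9}$$

The first three bounds follow from the coefficients. For the last, Abel summation gives $|\psi_k(x)|\lesssim k^{-2}\min\{k,1/|\sin x|\}$. Since $Y_\theta$ has bounded density, $g_k\lesssim\|\psi_k\|_1$.

Let $\hat\rho$ be the Fourier transform of $\rho$. By Cauchy–Schwarz,

$$g_k(\theta)^2\le k^{-3}\sum_{k\le l<2k}|\hat\rho(l\theta)|^2 .$$

Pick any point $\vartheta_Q$ in each cell. A ball of radius 1 contains $l\vartheta_Q$ for $O(1)$ pairs $(l,Q)$, since it allows at most three values of $l$ and $O(1)$ cells for each.

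We finish with the Plancherel–Pólya argument. Let $\Phi$ be smooth, compactly supported and equal to 1 on $\Omega$. Since $\rho=\rho\Phi$, Cauchy–Schwarz gives $|\hat\rho(x)|^2\lesssim\int|\hat\rho(y)|^2|\hat\Phi(x-y)|\,dy$. As $\hat\Phi$ decays rapidly,

$$\sum_{l,Q}|\hat\rho(l\vartheta_Q)|^2\lesssim\|\hat\rho\|_2^2\lesssim\|\rho\|_2^2\le B .\qquad\square$$

### D. PROOF OF LEMMA 4

Fix a cell $Q$ of scale $k\le T$. Taylor expansion of $\psi_k$ gives $G_k(\theta,b)=\sum_\alpha a_\alpha(2k(\theta-\theta_Q))^\alpha$, where

$$a_\alpha=\frac{\mathbb E\big[w^\alpha\psi_k^{(|\alpha|)}(Y_{\theta_Q}-b)\big]}{\alpha!\,(2k)^{|\alpha|}} .$$

A trigonometric polynomial $P$ of degree at most $2k$ satisfies $\|P'\|_1\le2k\|P\|_1$ [15, Ch. X]. By (9), $|a_\alpha|\lesssim k^{-2}\ln(2k)/\alpha!$. Truncating the series, we get $G_k(\theta,b)=\langle a,\phi(\theta)\rangle+e(\theta)$ with

$$\|a\|\lesssim k^{-2}\ln2k,\qquad|e|\lesssim T^{-1}k^{-3/2}.$$

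Put $\phi_s=\phi(\theta_s)$, $\zeta_s=\psi_k(y_s-b)-G_k(\theta_s,b)$ and $\Xi=\sum_s\phi_s\zeta_s$. The definition of $\hat G_k$ gives

$$|\hat G_k-G_k|\le|e(\theta)|+\|\phi(\theta)\|_{V^{-1}}\big(\sqrt k\|a\|+\sqrt T\|e\|_\infty+\|\Xi\|_{V^{-1}}\big).\tag{10}$$

By (9), the $\zeta_s$ are martingale differences with $|\zeta_s|\le2/k$. Their conditional variances are at most $\sigma^2$, where $\sigma=Kk^{-3/2}$ for a constant $K\ge2\sup\|\phi\|$. If $\|x\|\le k/K$, then $|\langle x,\phi_s\rangle\zeta_s|\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the process

$$\exp\Big(\langle x,\Xi\rangle-\sigma^2\sum_s\langle x,\phi_s\rangle^2\Big)$$

is a supermartingale. Its exponent is $O(T^2)$-Lipschitz in $(x,b)$. Apply the maximal inequality, with a union bound over $T^{-2}$-nets for $x$ and $b$ and over the $O(T^m)$ cells. With probability at least $1-1/(2T)$, in all slots and cells and for all such $x,b$,

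$$\langle x,\Xi\rangle\le\sigma^2x^\top Vx+O(d\ln T).$$

If $\Xi\ne0$, take $x=V^{-1}\Xi/(\sigma\|\Xi\|_{V^{-1}})$. Then $x^\top Vx=\sigma^{-2}$, and $V\succeq kI$ gives $\|x\|\le k/K$. Hence $\|\Xi\|_{V^{-1}}\lesssim\sigma d\ln T$.

We also have $\|\phi(\theta)\|_{V^{-1}}\gtrsim T^{-1/2}$. So in active cells the right side of (10) is at most $\omega_k(\theta)$. The same argument, with $k=1$, features $\theta$, responses $y_s$ and no remainder, gives $|\hat\mu-\mu|\le\omega_0$. The scales dropped from (2) contribute at most $\beta_j$. □

### E. PROOF OF LEMMA 5

Let $V_s$ be the matrix of a cell just before sample $s$ is added. The elliptical potential lemma [11, Lemma 11] states that

$$\sum_s\min\{1,\|\phi_s\|_{V_s^{-1}}^2\}\le2\ln\frac{\det V}{\det(kI)} .$$

The right side is $O(d\ln T)$, and $\|\phi_s\|_{V_s^{-1}}\lesssim1$. Summing over the active cells,

$$\sum_t\omega_k^2=\tilde O\big(k^{-3}\min\{k,\kappa\}^{m-1}\big)=\tilde O(1+\kappa^{m-4}).$$

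There are $O(\ln T)$ scales, so the bound for $\omega$ follows. The bound for $\omega_0$ is the same lemma applied to $V_0$.

Only scales $k>\kappa$ contribute to $\beta_j$. If $\kappa=T^{1/m}$, the first part of Lemma 3 gives

$$\sum_{j\in J}\beta_j\lesssim n\kappa^{-2}\ln2\kappa\le\sqrt n\,\kappa^{(m-4)/2}\ln2\kappa .$$

Otherwise $N/\kappa^{m-1}=\kappa^{m-1}$. Fix a scale $k\in(\kappa,T]$. Let $n_Q$ count the tasks of $J$ that lie in $Q$ and find it inactive. Then $n_Q\le\kappa^{m-1}$ and $\sum_Qn_Q\lesssim n$. By Cauchy–Schwarz and the second part of Lemma 3, this scale contributes at most

$$\sum_Qn_Q\sup_Qg_k\lesssim\sqrt{n\kappa^{m-1}}\;k^{-3/2}.$$

The sum over dyadic $k>\kappa$ is $O(\sqrt n\,\kappa^{(m-4)/2})$. The scales above $T$ contribute $O(nT^{-2}\ln T)=O(1)$. □
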